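# Optimal Bregman Codebooks Can Be Continuous on an Arbitrary Compact Set of Slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman soft clustering addresses the rate distortion problem by optimizing over codebooks made of atoms. For scalar sources, this is supported by a dichotomy: at each slope of the rate distortion curve, either the problem has an analytical solution or its optimal codebooks are discrete. For squared loss and the Itakura-Saito distance, a single threshold separates the two cases. We show that no such structure holds for regular Bregman divergences in general. Given any nonempty compact set $F\subset(0,\infty)$, we construct a regular Bregman divergence on $(0,\infty)$ and one source with a completely monotone density. The optimal codebook is unique and has a positive density at every slope in $F$, and it is discrete (though not necessarily finite) at every other slope. Every positive multiple of the divergence is regular. For scalar divergences with this property, we also show that the slopes with an analytical solution form a closed set. On a compact range of slopes, closedness is therefore the only restriction.

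**Keywords:** Bregman divergences, soft clustering, rate distortion theory, exponential families, phase transitions

## 1. Introduction

Banerjee et al. (2005, Section 6) identify Bregman soft clustering with a rate distortion problem in which the reproduction variable takes $k$ values. The Lagrange multiplier $\beta$ of that problem, which we call the *slope*, scales the divergence used for clustering. To relate this problem to the unrestricted one, they use a dichotomy from Banerjee et al. (2004). Either the source is an exact mixture of the exponential family associated with $\beta d_\phi$, in which case the problem has an analytical solution, or the optimal reproduction values are isolated points.

For squared loss, the dichotomy is part of a simple picture (Rose, 1994). The optimal codebook is discrete until $\beta$ reaches a critical value, possibly infinite, and the analytical solution applies from there on. Since so much of the theory of `kmeans` extends to Bregman divergences, one may hope that this picture does too. We therefore ask: *for a fixed source and a fixed regular Bregman divergence, which sets of slopes can carry an analytical solution?*

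We show that *every nonempty compact set can*, already in one dimension. For example, the optimal codebook can be continuous on a Cantor set of slopes and discrete everywhere else. The source in our construction has a decreasing real-analytic density, and the mixture model behind soft clustering exists at every slope.

The proof rests on complex zeros. On the half-line, a mixture density is the carrier density of the family multiplied by a Laplace transform. It therefore inherits every zero of the carrier in the right half-plane. We build a family whose carrier has such a zero exactly when $\beta\notin F$. We then build one zero-free density that is a mixture at every slope in $F$.

### 1.1 Contributions

1. We realize any nonempty compact subset of $(0,\infty)$ as the set of slopes at which the optimal codebook is continuous (Theorem 1). Both the divergence and the source depend on the set.
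2. For infinitely divisible scalar divergences, we characterize the possible sets of analytical slopes within a compact interval (Corollary 1).
3. We give a method for moving zeros of an infinitely divisible density in and out of a half-plane as the convolution power varies (Sections 4 and 5).

Throughout, $C$ and $c$ denote positive constants that may change from line to line, and $L(r)=\log(3+r)$. For a complex measure $\lambda$, we write $|\lambda|$ for its variation and $\|\lambda\|$ for its total variation, and we set $\exp^*(\lambda)=\sum_{n\ge0}\lambda^{*n}/n!$. A function on $(0,\infty)$ is *completely monotone* if it is the Laplace transform of a positive measure on $[0,\infty)$.

## 2. Preliminaries

Let $\psi$ be the cumulant function of a regular exponential family on $\mathbb R$, with open parameter interval $\Theta$. Let $\phi$ be its conjugate and let $\mathcal S=\operatorname{int}(\operatorname{dom}\phi)$. We identify $\theta\in\Theta$ with $\mu=\psi'(\theta)\in\mathcal S$ and write
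$$d(x,\theta)=d_\phi(x,\mu)=\phi(x)-\theta x+\psi(\theta).$$

**Definition 1** The divergence $d_\phi$ is *infinitely divisible* if $\beta d_\phi$ is regular for every $\beta>0$. Equivalently, there are positive measures $\nu_\beta$ with $\int e^{\beta\theta x}\nu_\beta(dx)=e^{\beta\psi(\theta)}$ on $\Theta$. We then put
$$P_{\beta,\theta}(dx)=e^{\beta(\theta x-\psi(\theta))}\nu_\beta(dx).$$

A *source* is the law $P$ of an $\mathcal S$-valued random variable $X$ with finite Bregman information, meaning that $X$ and $\phi(X)$ are integrable. A *codebook* is a probability measure $Q$ on $\Theta$. It is *discrete* if its support has no accumulation point in $\Theta$.

At slope $\beta$, the rate distortion problem is to minimize $I(X;\hat X)+\beta E[d_\phi(X,\hat X)]$. By the standard variational formula (Csiszár, 1974; Rose, 1994), the laws of the optimal $\hat X$ are the minimizers of
$$J_\beta(Q)=-\int\log Z_Q\,dP,\qquad Z_Q(x)=\int e^{-\beta d(x,\theta)}Q(d\theta).$$
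We call these minimizers *optimal codebooks*. Restricting $Q$ to $k$ atoms gives the Bregman soft clustering objective for $\beta d_\phi$.

**Definition 2** For an infinitely divisible $d_\phi$, the set of *analytical slopes* of a source $P$ is
$$T(P,\phi)=\Big\{\beta>0:\ P=\int P_{\beta,\theta}\,Q(d\theta)\text{ for some codebook }Q\Big\}.$$

**Example 1** For squared loss, $P_{\beta,\theta}$ is Gaussian with variance proportional to $1/\beta$. A Gaussian is a mixture of narrower Gaussians, so $\beta\in T(P,\phi)$ implies $[\beta,\infty)\subset T(P,\phi)$.

**Example 2** For the Itakura-Saito distance, $\nu_\beta(dx)\propto x^{\beta-1}dx$. A density $p$ has $\beta$ as an analytical slope exactly when $p(x)x^{1-\beta}$ is the Laplace transform of a positive measure on $(0,\infty)$. Multiplication by a negative power of $x$ preserves this property, so all larger slopes are again analytical.

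## 3. Analytical Slopes

We first record what holds for every source. Parts (a) to (c) below are essentially known (Lindsay, 1983; Rose, 1994; Banerjee et al., 2004). Appendix A proves all four parts.

**Proposition 1** *Let $d_\phi$ be an infinitely divisible scalar divergence and let $P$ be a source.*

*(a) An optimal codebook exists at every slope.*

*(b) If $\beta\in T(P,\phi)$, the optimal codebooks are exactly the mixing laws in Definition 2.*

*(c) If $\beta\notin T(P,\phi)$, every optimal codebook is discrete.*

*(d) The set $T(P,\phi)$ is closed in $(0,\infty)$.*

Our main result shows that the two cases can alternate arbitrarily.

**Theorem 1** *Let $F\subset(0,\infty)$ be nonempty and compact. There exist an infinitely divisible regular Bregman divergence $d_\phi$ on $(0,\infty)$ and a source $P$ with a completely monotone density such that $T(P,\phi)=F$. Moreover:*

*(i) for $\beta\in F$, the optimal codebook is unique and has a positive density;*

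*(ii) for $\beta\notin F$, every optimal codebook is discrete.*

**Corollary 1** *Let $I\subset(0,\infty)$ be a compact interval. A subset of $I$ equals $T(P,\phi)\cap I$ for some source and some infinitely divisible scalar divergence if and only if it is closed.*

**Proof** Necessity is Proposition 1(d). For sufficiency, add one point outside $I$ to the set and apply Theorem 1. ■

The next three sections prove Theorem 1.

## 4. A Class of Divergences

This section defines a class of infinitely divisible divergences, continues their carrier densities into the complex plane, and gives estimates that are uniform over the class.

### 4.1 Definition

Let
$$\Omega=\{y\in\mathbb C:\ \operatorname{Re}y>-(1+|\operatorname{Im}y|)^{2/3}\},\qquad \kappa_0(y)=\frac1{\log(12+y)},\qquad a=\kappa_0(0).$$
The open set $\Omega$ contains the closed right half-plane and is star-shaped about $0$. For $y\in\Omega$ we have $|\arg(1+y)|<3\pi/4$, and hence $|12+y|\ge(10+|y|)/3$. Writing $r=|y|$, we obtain $|\kappa_0|\le1$ and
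$$\frac c{L(r)}\le|\kappa_0(y)|\le\frac C{L(r)},\qquad |\kappa_0'(y)|\le\frac{C}{(1+r)L(r)^2},\qquad |\kappa_0(y)-\kappa_0(r)|\le\frac{C\min(r,1)}{L(r)^2}. \tag{1}$$

**Definition 3** The class $\mathcal K$ consists of the functions $\kappa=\kappa_0+\xi$ such that $\xi$ is holomorphic on $\Omega$, is real on the real axis, vanishes at $0$, and satisfies:

(K1) $|\xi|\le1$ on $\Omega$, and $|\xi(x)|\le\kappa_0(x)/2$ for $x\ge0$;

(K2) $\int_0^r|\xi(\omega u)|L(u)^{1/2}\,du/u\le1$ whenever $|\omega|=1$ and $r\omega\in\Omega$.

For $\kappa\in\mathcal K$, put $\ell(y)=(\kappa(y)-a)/y$ and define
$$\psi(\theta)=-a\log(-\theta)+\int_0^\infty e^{\theta y}\ell(y)\,dy,\qquad\theta<0. \tag{2}$$
Then $\psi'(\theta)=\int_0^\infty e^{\theta y}\kappa(y)\,dy$ increases from $0$ to $\infty$, and
$$\psi(\theta)-\psi(-1)=\int_0^\infty\big(e^{(\theta+1)y}-1\big)\frac{e^{-y}\kappa(y)}y\,dy. \tag{3}$$

Since $\kappa>0$ on $[0,\infty)$, (3) is a Lévy-Khintchine representation. Thus $e^{\beta\psi}$ is the Laplace transform of a positive measure for every $\beta>0$. Since $\int_1^\infty\kappa(y)\,dy/y=\infty$, we also have $\psi(0-)=\infty$. Therefore $\psi$ defines an infinitely divisible regular divergence with $\Theta=(-\infty,0)$ and $\mathcal S=(0,\infty)$.

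### 4.2 Continuation of the Carrier

Expanding the exponential of (2) shows that the measure with transform $e^{\beta\psi}$ has density
$$\sum_{n\ge0}\frac{\beta^n}{n!}\,(\gamma_{a\beta}*\ell^{*n})(y)=y^{a\beta-1}g_\beta(y),\qquad\text{where }\gamma_b(y)=\frac{y^{b-1}}{\Gamma(b)}. \tag{4}$$
This equation defines $g_\beta$, and
$$\nu_\beta(dx)=\beta^{a\beta}x^{a\beta-1}g_\beta(\beta x)\,dx. \tag{5}$$

For $y\in\Omega$, take the convolutions in (4) along the segment $[0,y]$. The $n$th term of $g_\beta$ is then holomorphic, with modulus at most
$$\frac{(\beta|y|\sup_{[0,y]}|\ell|)^n}{n!\,\Gamma(a\beta+n)}.$$
So $g_\beta$ is holomorphic on $\Omega$ and jointly continuous in $(\beta,y)$. It satisfies $g_\beta(0)=1/\Gamma(a\beta)$ and $g_\beta(\bar y)=\overline{g_\beta(y)}$. We also use the holomorphic function
$$\Phi_\beta(y)=\int_0^1t^{a\beta-1}g_\beta(ty)\,dt.$$

Fix $y=r\omega\in\Omega$ with $r>0$ and $|\omega|=1$. Define a complex measure on $[0,r]$ and a linear functional by
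$$\sigma(du)=u^{a\beta-1}g_\beta(\omega u)\,du,\qquad \langle f\rangle=\int_0^rf(y-\omega u)\,\sigma(du).$$
Both depend on $\kappa$, $\beta$ and $y$. A change of variables in (4) gives
$$\sigma=\gamma_{a\beta}*\exp^*\Big(\beta\,\frac{\kappa(\omega u)-a}{u}\,du\Big)\quad\text{on }[0,r]. \tag{6}$$

Multiplication by $u$ is a derivation for convolution, and $u\gamma_b=b\,(1*\gamma_b)$. Hence the density $\sigma'$ satisfies
$$u\,\sigma'(u)=\beta\int_0^u\kappa(\omega(u-v))\,\sigma(dv). \tag{7}$$
Taking $u=r$, and using the definition of $\Phi_\beta$, we get
$$r^{a\beta}g_\beta(y)=\beta\langle\kappa\rangle,\qquad r^{a\beta}\Phi_\beta(y)=\langle1\rangle. \tag{8}$$

### 4.3 Estimates Along Rays

Let $m_\beta$ be the positive measure on $[0,\infty)$ with density (4) in the case $\kappa=\kappa_0$, and let $M_\beta(v)=m_\beta([0,v])$.

**Lemma 1** *There is $c_0>0$ such that $M_\beta(v)=(1+o(1))(c_0\log v)^\beta$ as $v\to\infty$, uniformly for $\beta$ in compact subsets of $(0,\infty)$.*

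**Proof** Take $\kappa=\kappa_0$ and let $s\downarrow0$. Substituting $y=t/s$ and applying dominated convergence gives
$$\int_0^\infty\big(e^{-sy}-\mathbf 1_{\{y<1/s\}}\big)\kappa_0(y)\frac{dy}y\to0.$$
By (3), it follows that $\psi(-s)=\log\log(1/s)+\log c_0+o(1)$ for some $c_0>0$. For any $s_1,s_2>0$,
$$e^{\beta\psi(-s_1)}-e^{-s_1v/2}e^{\beta\psi(-s_1/2)}\le M_\beta(v)\le e^{s_2v}e^{\beta\psi(-s_2)}.$$
The choices $s_1=(\log v)/v$ and $s_2=1/(v\log v)$ give the claim. ■

For a large number $Y$, set
$$w=Y^{3/4},\qquad w_-=\frac{w}{\log Y},\qquad w_+=w\log Y,\qquad \mathcal A(Y)=\{y\in\Omega:\ Y/2\le|y|\le4Y\}.$$

**Lemma 2** *There are absolute constants $C_0$ and $C$ such that the following hold for all $\kappa\in\mathcal K$, $\beta>0$ and $y=r\omega\in\Omega\setminus\{0\}$.*

*(a) $\|\sigma\|\le e^{C_0\beta}M_\beta(r)$ and $|\langle1\rangle-M_\beta(r)|\le(e^{C_0\beta}-1)M_\beta(r)$.*

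*(b) $|\sigma'(u)|\le2\beta e^{C_0\beta}M_\beta(r)/u$ for $0<u\le r$.*

*(c) $|\langle\kappa_0\rangle-\kappa_0(y)\langle1\rangle|\le C\beta e^{C_0\beta}M_\beta(r)/L(r)^2$.*

*(d) As $Y\to\infty$, uniformly for $\kappa\in\mathcal K$, $y\in\mathcal A(Y)$ and $\beta$ in a compact subset of $(0,\infty)$,*
$$\frac{|\langle1\rangle|}{M_\beta(r)}\ge e^{-C_0\beta}-o(1),\qquad \frac{\sigma([0,w_-])}{\langle1\rangle}\to\Big(\frac34\Big)^\beta,\qquad \frac{|\sigma|([w_-,w_+])}{M_\beta(r)}\to0.$$

**Proof** Let
$$\lambda(du)=\mathbf 1_{[0,r]}(u)\,\frac{\kappa(\omega u)-\kappa_0(u)}u\,du,\qquad\rho=\exp^*(\beta\lambda).$$
By (1) and (K2), $\|\lambda\|\le\int L^{1/2}d|\lambda|\le C_0$ for an absolute constant $C_0$. By (6), $\sigma=m_\beta*\rho$ on $[0,r]$. Since $\|\rho-\delta_0\|\le e^{C_0\beta}-1$, part (a) follows. Part (b) follows from (a), (7) and $|\kappa|\le2$.

For (c), combine (b) with
$$\int_0^r|\kappa_0(y-\omega u)-\kappa_0(y)|\frac{du}u\le\int_0^r|\kappa_0'(\omega v)|\log\frac r{r-v}\,dv\le\frac C{L(r)^2}.$$
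To check the last inequality, use (1) and split the integral at $r/2$. Below $r/2$ the logarithm is at most $2v/r$, and $r^{-1}\int_0^rL(v)^{-2}dv\le CL(r)^{-2}$. Above $r/2$ the logarithm has integral at most $r$.

For (d), subadditivity of $L^{1/2}$ gives $\int L^{1/2}d|\rho|\le2+\beta C_0e^{\beta C_0}$. The measures $|\rho|$ are therefore uniformly tight. The ratio $M_\beta(v-t)/M_\beta(v)$ lies in $[0,1]$, and by Lemma 1 it tends to $1$ uniformly for $0\le t\le v/2$. Hence, uniformly as $v\to\infty$,
$$(m_\beta*\rho)([0,v])=M_\beta(v)\big(e^{\beta\lambda([0,r])}+o(1)\big),$$
$$(m_\beta*|\rho|)([0,v])=M_\beta(v)\big(\|\rho\|+o(1)\big).$$
Finally, $|e^{\beta\lambda([0,r])}|\ge e^{-C_0\beta}$, and Lemma 1 gives $M_\beta(w_\pm)/M_\beta(r)\to(3/4)^\beta$. All three assertions follow. ■

## 5. Placing the Zeros

By (8), $g_\beta(y)$ is proportional to an average of $\kappa$ along a ray. Lemma 2(d) shows that this average multiplies a bump of width $Y^{3/4}$ near $iY$ by about $(3/4)^\beta$. We will choose bumps that cancel the contribution of $\kappa_0$ only at slopes outside $F$.

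### 5.1 Profiles

**Lemma 3** *Let $F\subset(0,\infty)$ be compact and let $t\in(0,\infty)\setminus F$. There exist*

- *a function $H$ holomorphic on a set $\mathcal U=\{z:|1+z|>\varrho\}$ with $0<\varrho<1$,*
- *a closed disc $\Delta\subset\{\operatorname{Re}z>0\}$,*
- *a compact interval $I\subset(0,\infty)$ with $t$ in its interior, and a number $\eta>0$,*

*with the following properties.*

*(a) The functions $(1+|z|)^2|H(z)|$ and $|H'(z)|$ are bounded on $\mathcal U$.*

*(b) For $\beta\in F$, we have $|1+(3/4)^\beta H|\ge2\eta$ on $\mathcal U$.*

*(c) For $\beta\in I$, the function $1+(3/4)^\beta H$ has a zero in $\Delta$ and has modulus at least $2\eta$ on $\partial\Delta$.*

**Proof** Let $\zeta=-(4/3)^t$. A thin neighborhood $\mathcal D$ of the upper semicircle joining $0$ to $\zeta$ is bounded and simply connected, and its closure misses the compact set $\{-(4/3)^\beta:\beta\in F\}$. Choose a conformal map $\chi$ from the unit disc onto $\mathcal D$ with $\chi(0)=0$ and $\chi(\tau^2)=\zeta$ for some $\tau\in(0,1)$. Put
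$$H(z)=\chi\big(\tau/(1+z)^2\big),\qquad\varrho=\tau^{1/4}.$$

On $\mathcal U$ we have $|\tau/(1+z)^2|<\tau^{1/2}$, which gives (a). Since $H(\mathcal U)\subset\mathcal D$, part (b) holds for small $\eta$. The function $1+(3/4)^tH$ has an isolated zero at $\tau^{-1/2}-1>0$. Take a small disc $\Delta$ around this zero. Rouché's theorem gives (c) once $I$ and $\eta$ are small enough. ■

### 5.2 Bumps

Given a profile $H$ from Lemma 3 and a large $Y$, define
$$B(y)=\frac{y}{(12+y)\log Y}\left[H\Big(\frac{y-iY}w\Big)+\overline{H\Big(\frac{\bar y-iY}w\Big)}\right].$$

**Lemma 4** *Fix $H$ and $\varepsilon>0$. For all sufficiently large $Y$:*

*(a) $(y-iY)/w\in\mathcal U$ for all $y\in\Omega$, and $\kappa_0+B/\varepsilon\in\mathcal K$;*

*(b) for all $\kappa\in\mathcal K$, all $\beta>0$ and all nonzero $y\in\Omega\setminus\mathcal A(Y)$,*
$$|\langle B\rangle|\le\varepsilon(1+\beta)e^{C_0\beta}M_\beta(r)/L(r)^2.$$

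*Furthermore, as $Y\to\infty$,*
$$\frac{\langle B\rangle}{\kappa_0(y)\langle1\rangle}=\Big(\frac34\Big)^\beta H\Big(\frac{y-iY}w\Big)+o(1), \tag{9}$$
*uniformly for $\kappa\in\mathcal K$, for $\beta$ in a compact subset of $(0,\infty)$, and for $y\in\mathcal A(Y)$ with $\operatorname{Im}y\ge0$.*

**Proof** Constants in this proof may depend on $H$.

(a) If $(y-iY)/w\notin\mathcal U$, then $\operatorname{Re}y\le-(1-\varrho)Y^{3/4}$ and $|\operatorname{Im}y|\le2Y$. Such points lie outside $\Omega$ for large $Y$. So $B$ is holomorphic on $\Omega$, is real on the real axis, and vanishes at $0$. Lemma 3(a) gives
$$|B(\omega v)|\le\frac{C\min(v,1)}{\log Y}\Big(1+\frac{|v-Y|}w\Big)^{-2},\qquad \int_0^r|B(\omega v)|\,dv\le\frac{Cw}{\log Y}. \tag{10}$$
In particular, $\sup_\Omega|B|\to0$.

For $x\ge0$ we have $|x-iY|\ge\max(x,Y)$. Thus $|B(x)|\le C\max(x,Y)^{-1/2}$, and $\sup_{x\ge0}|B(x)|/\kappa_0(x)\to0$. Splitting at $Y/2$ and using (10), we see that the integral in (K2) for $B$ is $O(Y^{-1/4})$. This proves (a).

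(b) If $r<Y/2$, then $|B|\le CY^{-1/2}$ on $[0,y]$, and Lemma 2(a) gives the claim.

If $r>4Y$, split the integral defining $\langle B\rangle$ at $u=r/2$. On the first part $|B(y-\omega u)|\le Cr^{-1/2}$. On the second part use Lemma 2(b) and (10). Together these give
$$|\langle B\rangle|\le C(1+\beta)e^{C_0\beta}M_\beta(r)\,r^{-1/4},$$
which proves (b).

For (9), divide the integral defining $\langle B\rangle$ by $\langle1\rangle$, split it into three ranges, and use Lemma 2(a,d).

- On $[0,w_-]$, the bound on $H'$ gives $B(y-\omega u)=B(y)+O((\log Y)^{-2})$. This range contributes $(3/4)^\beta B(y)+o(1/\log Y)$.
- On $[w_-,w_+]$, we have $|B|\le C/\log Y$, so this range contributes $o(1/\log Y)$.
- On $[w_+,r]$, Lemma 2(b) and (10) bound the contribution by $Cw/(w_+\log Y)=O((\log Y)^{-2})$.

On $\mathcal A(Y)$ we have $\kappa_0(y)\log Y\to1$ and $y/(12+y)\to1$. When $\operatorname{Im}y\ge0$, the second term in the bracket defining $B(y)$ is $O(Y^{-1/2})$. This proves (9). ■

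### 5.3 The Divergence

**Proposition 2** *There is $\beta_1\in(0,1]$ with the following property. For every nonempty compact $F\subset(0,\beta_1]$, there exist $\kappa\in\mathcal K$ and $N<\infty$ such that:*

*(a) $(2+|y|)^{-N}\le|g_\beta(y)|\le(2+|y|)^N$ for all $\beta\in F$ and $y\in\Omega$;*

*(b) for every $\beta\in(0,\infty)\setminus F$, the function $g_\beta$ has a zero with positive real part.*

**Proof** By Lemma 3 and the Lindelöf property, there is a sequence $(H_j,\Delta_j,I_j,\eta_j)_{j\ge1}$ whose intervals $I_j$ cover $(0,\infty)\setminus F$. Let $\varepsilon_0\in(0,1]$ be an absolute constant, to be fixed below.

Choose heights $Y_j$ with $Y_{j+1}>8Y_j$, each large enough that the corresponding bump $B_j$ satisfies Lemma 4(a,b) with $\varepsilon=2^{-j}\varepsilon_0$. We will impose further lower bounds on $Y_j$. Because our estimates are uniform over $\mathcal K$, those bounds do not depend on the other heights. The sets $\mathcal A(Y_j)$ are disjoint, and
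$$\kappa=\kappa_0+\sum_jB_j$$
converges uniformly on $\Omega$ and belongs to $\mathcal K$.

Wherever $\Phi_\beta\ne0$, define the holomorphic function
$$h_\beta(y)=\frac{g_\beta(y)}{\beta\kappa_0(y)\Phi_\beta(y)}.$$
By (8), for $y\neq0$,
$$h_\beta(y)-1=\frac{\langle\kappa_0\rangle-\kappa_0(y)\langle1\rangle+\sum_j\langle B_j\rangle}{\kappa_0(y)\langle1\rangle}.$$
Omit the term $j$ with $y\in\mathcal A(Y_j)$, if there is one. By (1), Lemma 2(c) and Lemma 4(b), what remains on the right has modulus at most
$$C\big(\beta+\varepsilon_0(1+\beta)\big)\frac{e^{C_0\beta}M_\beta(r)}{L(r)\,|\langle1\rangle|}, \tag{11}$$
where $C$ is absolute.

Take $\beta_1$ so small that $e^{C_0\beta_1}\le3/2$. For $\beta\le\beta_1$, Lemma 2(a) then gives
$$\tfrac12M_\beta(r)\le|\langle1\rangle|\le\tfrac32M_\beta(r). \tag{12}$$
Decrease $\beta_1$ and fix $\varepsilon_0$ so that (11) is at most $1/2$ whenever $\beta\le\beta_1$. For $\beta\in F$, we now have $1/2\le|h_\beta|\le3/2$ outside $\bigcup_j\mathcal A(Y_j)$.

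Next let $y\in\mathcal A(Y_j)$ and $\beta\in F\cup I_j$. By Lemma 2(d), $\Phi_\beta(y)\ne0$ for large $Y_j$, and (11) tends to $0$ uniformly as $Y_j\to\infty$. Using (9), we can therefore take $Y_j$ so large that
$$\left|h_\beta(y)-1-\Big(\frac34\Big)^\beta H_j\Big(\frac{y-iY_j}{Y_j^{3/4}}\Big)\right|\le\eta_j \tag{13}$$
for all such $\beta$ and all such $y$ with $\operatorname{Im}y\ge0$. We also require that
$$Y_j\ge\max\big(1/\eta_j,\ 1+\eta_j+\sup|H_j|\big),$$
and that the disc $iY_j+Y_j^{3/4}\Delta_j$ lies in the interior of the upper half of $\mathcal A(Y_j)$.

If $\beta\notin F$, then $\beta\in I_j$ for some $j$. Lemma 3(c), (13) and Rouché's theorem give a zero of $h_\beta$ in this disc. It is a zero of $g_\beta$ with positive real part, which proves (b).

If $\beta\in F$, then Lemma 3(b), (13) and conjugation symmetry give $1/Y_j\le|h_\beta|\le Y_j$ on $\mathcal A(Y_j)$, where $Y_j\le2|y|$. So $h_\beta$ and $1/h_\beta$ are polynomially bounded on $\Omega$, uniformly over $F$.

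The same holds for $\Phi_\beta$. Indeed, by (8) and (12), $|\Phi_\beta(y)|$ is comparable to $r^{-a\beta}M_\beta(r)$. This quantity extends to a positive continuous function on $F\times[0,\infty)$, and Lemma 1 controls it at infinity. Since $g_\beta=\beta\kappa_0\Phi_\beta h_\beta$, part (a) follows from (1). ■

## 6. Constructing the Source

It remains to find one density that is a mixture at every slope in $F$. Here we use the fact that $\Omega$ extends a distance of order $|y|^{2/3}$ beyond the imaginary axis.

**Lemma 5** *In the setting of Proposition 2, there is a completely monotone function $V\le1$ that extends holomorphically and without zeros to $\{\operatorname{Re}x>0\}$ and has the following property. For every $\beta\in F$, the function $g_\beta(0)V(x)/g_\beta(\beta x)$ is the Laplace transform of a probability measure on $[0,\infty)$ whose support contains $0$.*

**Proof** Put $u_\beta(y)=g_\beta(\beta y)$. Since $\beta\le1$, this function is holomorphic on $\Omega$ and obeys the bounds in Proposition 2(a). It is positive on $[0,\infty)$.

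Let $\mathcal C$ be the curve $\operatorname{Re}y=-\frac12(1+|\operatorname{Im}y|)^{2/3}$, oriented upward. Each point $y$ on or to the right of $\mathcal C$ is the center of a disc in $\Omega$ of radius $c(1+|y|)^{2/3}$. The gradient estimate for the harmonic function $\log|u_\beta|$ gives, at these points and uniformly over $F$,
$$\left|\frac{u_\beta'(y)}{u_\beta(y)}\right|\le\frac{CL(|y|)}{(1+|y|)^{2/3}}.$$

This decay allows us to close the contour on the right. For $x\ge0$, Cauchy's formula and the identity $1/(x-y)=\int_0^\infty e^{-s(x-y)}ds$ give
$$\frac{u_\beta'(x)}{u_\beta(x)}=\frac1{2\pi i}\int_{\mathcal C}\frac{u_\beta'(y)}{u_\beta(y)}\frac{dy}{x-y}=\int_0^\infty e^{-sx}R_\beta(s)\,ds.$$
Here $R_\beta$ is real by symmetry, and
$$|R_\beta(s)|\le R(s):=C\int_{\mathbb R}\frac{L(|v|)}{(1+|v|)^{2/3}}\,e^{-s(1+|v|)^{2/3}/2}\,dv.$$
The majorant $R$ does not depend on $\beta$. It is integrable, since
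$$\int_0^\infty R(s)\,ds=2C\int_{\mathbb R}\frac{L(|v|)}{(1+|v|)^{4/3}}\,dv<\infty,$$
and this also justifies the exchange of integrals above.

Define
$$V(x)=\exp\Big(-\int_0^\infty(1-e^{-sx})\frac{R(s)}s\,ds\Big).$$
Integrating the formula for $u_\beta'/u_\beta$ from $0$ to $x$ gives
$$\frac{u_\beta(0)V(x)}{u_\beta(x)}=\exp\Big(-\int_0^\infty(1-e^{-sx})\frac{R(s)+R_\beta(s)}s\,ds\Big).$$
Both $R$ and $R+R_\beta$ are non-negative and integrable. Each of the last two displays is therefore the Laplace transform of an infinitely divisible law on $[0,\infty)$ with zero drift, and such a law has $0$ in its support. The formula for $V$ also gives its zero-free extension. ■

**Proof of Theorem 1** Multiplying $\phi$ by a positive constant only rescales the slopes, so we may assume $F\subset(0,\beta_1]$. Take $\kappa$ from Proposition 2, the divergence defined by (2), and $V$ from Lemma 5. Put $a_0=\frac a2\min F\in(0,1)$, and let $P$ have density
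$$p(x)=c\,x^{a_0-1}(1+x)^{-3}V(x),\qquad x>0,$$
where $c$ normalizes. This density is completely monotone, has finite mean, and extends without zeros to the right half-plane.

Since $\psi'(\theta)\le2/|\theta|$, we have $\phi(x)\le C+2\log^+(1/x)$. Also, $\phi$ has an affine lower bound. Thus $\phi(X)$ is integrable and $P$ is a source.

By (5), a codebook $Q$ represents $P$ at slope $\beta$ if and only if
$$p(x)=\beta^{a\beta}x^{a\beta-1}g_\beta(\beta x)\int_{-\infty}^0e^{\beta\theta x}e^{-\beta\psi(\theta)}Q(d\theta)\quad\text{for almost every }x>0. \tag{14}$$

*Slopes in $F$.* Up to a positive constant,
$$\frac{p(x)}{x^{a\beta-1}g_\beta(\beta x)}=x^{-(a\beta-a_0)}\cdot(1+x)^{-3}\cdot\frac{g_\beta(0)V(x)}{g_\beta(\beta x)}.$$
Since $a\beta>a_0$, the first factor is the Laplace transform of the positive density $\gamma_{a\beta-a_0}$. The other two factors are transforms of probability measures whose supports contain $0$. The product is therefore the transform of a measure with a positive density on $(0,\infty)$.

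Substituting $s=-\beta\theta$ gives a measure $Q$ with a positive density that satisfies (14). Integrating (14) over $x$ shows that $Q$ has mass one. Uniqueness of Laplace transforms shows that no other codebook satisfies (14). Hence $\beta\in T(P,\phi)$, and Proposition 1(b) gives (i).

*Slopes outside $F$.* Suppose that (14) holds for some $Q$. The zeros of $g_\beta$ are isolated, so the integral in (14) is finite for almost every $x>0$. By monotonicity it is finite for all $x>0$, and so it is holomorphic on the right half-plane. The identity (14) then holds throughout that half-plane.

By Proposition 2(b), the right side of (14) has a zero there, whereas $p$ has none. This contradiction shows that $\beta\notin T(P,\phi)$, and Proposition 1(c) gives (ii). ■

**Remark 1** The discrete codebooks in (ii) are infinite whenever $\beta>\frac12\min F$. If a finite $Q$ were optimal, then $e^{\beta\phi}Z_Q$ would be bounded. The function $G$ of Appendix A would then satisfy
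$$G(\theta)\ge c\,e^{-\beta\psi(\theta)}\int e^{\beta\theta x}p(x)\,dx\ge c\,|\theta|^{a\beta-a_0}\quad\text{as }\theta\to-\infty.$$
This contradicts the optimality condition $G\le1$.

## 7. Related Work

For squared loss, the connection between Gaussian mixtures and tightness of the Shannon lower bound goes back to Gerrish and Schultheiss (1964). Discreteness in the remaining cases was developed by Fix (1978) and Rose (1994). The closest work to ours is Banerjee et al. (2004), which extends the dichotomy to Bregman divergences one slope at a time. A recent preprint (arXiv:2612.40972) studies the first phase transition near zero rate for Bregman losses. We know of no earlier example in which a fixed source alternates infinitely often between discrete and continuous optimal codebooks.

Simpler departures from the threshold picture are known. For the Poisson divergence, the support of $\nu_\beta$ changes with $\beta$, so a source has at most one analytical slope. For power losses, the persistence of an analytical solution depends on decomposability properties of generalized Gaussian laws, which can fail (Dytso et al., 2018).

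Gaps can also arise because $\beta d_\phi$ fails to be regular. The values of $\beta$ for which it is regular form the Jørgensen set of the family (Jørgensen, 1987; Letac, 2021). That mechanism is absent here, since our families are infinitely divisible.

Several of our tools are classical. On the positive axis, (7) is the standard integral equation for infinitely divisible densities. The representation of completely monotone functions used in Lemma 5 belongs to the same theory (Steutel and van Harn, 2004). Lemma 1 is a uniform special case of Karamata's Tauberian theorem.

## 8. Concluding Remarks

The dichotomy behind the rate distortion view of Bregman soft clustering cannot be strengthened to a threshold theorem. On a compact range of slopes, the analytical solutions can occupy any closed set, even for scalar infinitely divisible divergences and completely monotone source densities. In statistical terms, when the mixing law is unrestricted, the values of the dispersion parameter that fit a given density exactly can form any nonempty compact subset of $(0,\infty)$.

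Our estimates are uniform only over compact sets of slopes. We have not determined which non-compact closed sets can occur as $T(P,\phi)$.

## Appendix A. Proof of Proposition 1

For $x\in\mathcal S$, the function $d(x,\cdot)$ is strictly convex and has an interior minimum. It tends to infinity at both ends of $\Theta$, because $\psi\to\infty$ at a finite endpoint. This divergence is locally uniform in $x$, since $d(x,\theta)-\phi(x)$ is affine in $x$. Hence $(\beta,x)\mapsto e^{-\beta d(x,\cdot)}$ is a continuous map into $C_0(\Theta)$.

(a) For each $x$, the map $Q\mapsto Z_Q(x)$ is continuous on the vaguely compact set of subprobability measures. Since $-\log Z_Q\ge0$, Fatou's lemma makes $J_\beta$ lower semicontinuous there. Point masses give finite values, so a minimizer exists and is nonzero. It has mass one, because otherwise normalizing it would decrease $J_\beta$.

(b) Let $Q_0$ represent $P$. Then $\nu_\beta$ is concentrated on $\mathcal S$, and the mixture associated with any codebook $Q$ is $P_Q=Z_Qe^{\beta\phi}\nu_\beta$. Consequently,
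$$J_\beta(Q)=J_\beta(Q_0)+KL(P\,\|\,P_Q).$$
Taking $Q$ to be a point mass shows that $J_\beta(Q_0)<\infty$. Thus $Q$ is optimal exactly when $P_Q=P$.

(c) Let $Q$ be optimal, and define
$$G(\theta)=\int\frac{e^{-\beta d(x,\theta)}}{Z_Q(x)}P(dx)=e^{-\beta\psi(\theta)}\int e^{\beta\theta x}\tilde\nu(dx),\qquad\tilde\nu=\frac{e^{-\beta\phi}}{Z_Q}P.$$
Compare $Q$ with $(1-t)Q+t\delta_\theta$, divide by $t$, and let $t\downarrow0$. Fatou's lemma gives $G(\theta)\le1$. The Laplace transform above is therefore finite on $\Theta$, so $G$ is real-analytic. Since $\int G\,dQ=1$, we have $G=1$ on the support of $Q$.

If this support accumulates in $\Theta$, then $G\equiv1$, and so $\tilde\nu=\nu_\beta$. It follows that $P=Z_Qe^{\beta\phi}\nu_\beta$, which means $\beta\in T(P,\phi)$.

(d) Let $\beta_n\to\beta>0$, and let $Q_n$ represent $P$ at slope $\beta_n$. Along a subsequence, $Q_n$ converges vaguely to a subprobability measure $Q$. By the first paragraph, the functions $Z_{Q_n}$ at slopes $\beta_n$ converge locally uniformly on $\mathcal S$ to $Z_Q$ at slope $\beta$. The continuity theorem for Laplace transforms gives $\nu_{\beta_n}\to\nu_\beta$ vaguely.

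Thus $P$ agrees on $\mathcal S$ with $\int P_{\beta,\theta}\,Q(d\theta)$, whose total mass is $Q(\Theta)\le1$. Since $P(\mathcal S)=1$, the two measures are equal and $Q$ is a codebook. ■
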